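\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\real}{\mathbb R}
\newcommand{\zah}{\mathbb Z}
\newcommand{\natn}{\mathbb N}
\newcommand{\Ex}{\mathbb E}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}

\begin{document}

\title{Optimal Convergence Speed of Reversible Entanglement Conversion\\ for Almost Every Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ito, Kumagai and Hayashi characterized the pairs of bipartite pure states for which LOCC conversion of $n$ copies and its recovery both succeed as $n\to\infty$, and asked how fast the errors vanish.
We determine the best possible exponents for almost every initial state of Schmidt rank $d$.
For every fixed target of finite Schmidt rank that is not a tensor power of the initial state, the error of local unitary (LU) conversion is at least $n^{-(d-2)/2-o(1)}$, and the sum of the LOCC conversion and recovery errors is at least $n^{-(2d-3)/2-o(1)}$.
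A single target attains both exponents along even $n$.
The obstruction is arithmetic, and matching more cumulants of the entanglement spectra does not remove it.
When the speed is demanded for all $n$ and $d\ge3$, the optimal LOCC exponent drops to $(d-2)/2$.
The restriction to almost every state is necessary.
If two unequal Schmidt coefficients have an algebraic ratio, LU conversion reaches any prescribed polynomial speed for a suitable nontrivial target, along the multiples of a fixed integer.
\end{abstract}

\maketitle

\section{Introduction}

Local operations and classical communication (LOCC) convert copies of a pure entangled state $\psi$ into copies of another one $\phi$ at the rate $S_\psi/S_\phi$, the ratio of the entanglement entropies \cite{BBPS}.
This does not mean that all the initial copies can be recovered afterwards.
Kumagai and Hayashi showed that they cannot be for entanglement concentration \cite{KH13}.
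Using the second-order theory of Ref.~\cite{KH17}, Ito, Kumagai and Hayashi \cite{IKM} proved that the sum $\delta_n$ of the conversion and recovery errors for $n$ copies vanishes asymptotically exactly when
\begin{equation}
V_\psi/S_\psi=V_\phi/S_\phi, \label{res}
\end{equation}
where $V$ is the variance of the entanglement spectrum, assumed positive.
For non-lattice states satisfying (\ref{res}), they showed that the error $\epsilon_n$ of local unitary (LU) conversion vanishes as well.
They left open the speed of convergence, and thus how much LOCC gains over LU conversion when both limits are zero.

Condition (\ref{res}) is now known as resource resonance \cite{KCT}.
Its effect on the conversion rate has been analyzed in the moderate deviation regime \cite{CTK} and in further error regimes \cite{LCRTK}.
Recently, Ao, Philip and Streltsov \cite{APS} determined the conversion rates without communication.
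They found an additional invariant, the closed subgroup of $\real$ generated by the logarithms of the ratios of squared Schmidt coefficients.
Their converse implies, in particular, that LU conversion between a lattice state and a non-lattice state fails even under (\ref{res}).
However, this invariant equals $\real$ for almost every state of Schmidt rank at least three.
To our knowledge, these works do not determine how fast $\delta_n$ or $\epsilon_n$ can vanish.

There is a natural guess.
Condition (\ref{res}) matches two cumulants of the spectra.
Each further matched cumulant should gain a factor $n^{-1/2}$, and a target of large Schmidt rank has enough parameters to match as many as we like.
Every polynomial speed should then be available, at least for those $n$ for which $nS_\psi/S_\phi$ is an integer.

We show that this guess is false for almost every initial state.
If $\psi$ has Schmidt rank $d$ and lies outside a null set, the optimal exponent is $(d-2)/2$ for $\epsilon_n$ and $(2d-3)/2$ for $\delta_n$.
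The optimum is over all subsequences of $n$ and all targets other than the tensor powers of $\psi$.
The main difficulty is that the target may be arbitrarily large and may be designed with full knowledge of $\psi$.
We handle it by proving that a faster conversion confines the target to countably many analytic families.

The probabilistic background is the theory of Edgeworth expansions under Diophantine or weak Cram\'er conditions \cite{Bre,AP}.
The closest result there is that of Dolgopyat and Fernando \cite{DF}, who showed that the number of atoms of a typical distribution limits the order of its Edgeworth expansion.
They compare a discrete sum with a smooth function.
Here it is compared with a second discrete sum, whose irregularities might be chosen to cancel those of the first.

Section~\ref{s-comp} gives an inequality between the two errors.
Section~\ref{s-speed} states the optimal exponents, both along subsequences and for all $n$.
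Section~\ref{s-alg} shows that states with algebraic Schmidt coefficients escape the bounds along subsequences, and Sec.~\ref{s-concl} concludes.
The proofs are in the Appendices.

\section{Comparison between LOCC Conversion and LU Conversion}\label{s-comp}

Throughout, $\psi$ and $\phi$ are fixed bipartite pure entangled states of finite Schmidt rank, and local spaces may be enlarged freely.
Let $P_\psi$ be the distribution of the squared Schmidt coefficients of $\psi$.
Let $S_\psi$ and $V_\psi$ be the mean and the variance of $-\log P_\psi(i)$ under $P_\psi$, with natural logarithms.
With the Bures distance $B=\sqrt{1-F}$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, the errors of Ref.~\cite{IKM} are
\begin{align}
\delta_n(\psi,\phi)&:=\min_{m\in\natn,\ C,D:\,\mathrm{LOCC}}
\Big[B\big(C(\psi^{\otimes n}),\phi^{\otimes m}\big)+B\big(\psi^{\otimes n},D\circ C(\psi^{\otimes n})\big)\Big],\\
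\epsilon_n(\psi,\phi)&:=\min_{m\in\natn,\ U_A,U_B:\,\mathrm{unitary}}
B\big((U_A\otimes U_B)\psi^{\otimes n},\phi^{\otimes m}\big).
\end{align}
We call $\phi$ a \emph{power} of $\psi$ if it is LU equivalent to $\psi^{\otimes b}$ for an integer $b\ge1$.
Two states are \emph{commensurate} if they have a common power.
In that case both errors are zero for infinitely many $n$.
All constants, and all thresholds for $n$, may depend on both states.

A local unitary can be undone, so $\delta_n\le\epsilon_n$.
Our first result goes in the other direction.

\begin{Thm}\label{t-comp}
For every pair $\psi,\phi$ there is a constant $K$ such that, for all $n\ge4$,
\begin{equation}
\epsilon_n(\psi,\phi)^2\le K\sqrt n\,\delta_n(\psi,\phi).
\end{equation}
\end{Thm}

The proof is in Appendix~\ref{a-comp}.
In particular, if $\delta_n=o(n^{-1/2})$, then LU conversion already succeeds asymptotically, for lattice and non-lattice states alike.
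The examples in Theorem~\ref{t-att} below saturate the inequality up to a factor $n^{o(1)}$.

\section{Optimal Convergence Speed}\label{s-speed}

\subsection{The Speed Limit and Its Attainability}

By \emph{almost every} $\psi$ of Schmidt rank $d$, we mean that $P_\psi$ avoids a Lebesgue null subset of the probability simplex.
This null set does not depend on the target.

\begin{Thm}\label{t-low}
Let $d\ge2$. Almost every $\psi$ of Schmidt rank $d$ has the following property.
For every $\phi$ that is not a power of $\psi$ and every $\eta>0$,
\begin{equation}
\epsilon_n(\psi,\phi)\ge n^{-\frac{d-2}{2}-\eta},\qquad
\delta_n(\psi,\phi)\ge n^{-\frac{2d-3}{2}-\eta}
\end{equation}
for all sufficiently large $n$.
When $d=2$, moreover, $\liminf\epsilon_n>0$ and $\liminf\sqrt n\,\delta_n>0$.
\end{Thm}

\begin{Thm}\label{t-att}
Let $d\ge2$. For almost every $\psi$ of Schmidt rank $d$, there is a state $\phi$ with $S_\phi=2S_\psi$, not a power of $\psi$, such that
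\begin{equation}
\epsilon_n(\psi,\phi)=n^{-\frac{d-2}{2}+o(1)},\qquad
\delta_n(\psi,\phi)=n^{-\frac{2d-3}{2}+o(1)}
\end{equation}
as $n\to\infty$ through even integers.
When $d=2$, $\delta_n=\Theta(n^{-1/2})$ along even $n$.
\end{Thm}

These theorems are proved in Appendices~\ref{a-low} and \ref{a-att}.
The following heuristic explains the exponents.
The typical part of the spectrum of $\psi^{\otimes n}$ has about $n^{(d-1)/2}$ distinct levels, spread over a logarithmic range of width $\sqrt n$.
The sorted spectrum is therefore a staircase with steps of relative height $h\approx n^{-(d-2)/2}$.
A local unitary leaves the steps in place, so its error against a smoother spectrum is about $h$.
LOCC is constrained only by partial sums, and one step changes these by $h$ times its own weight $h/\sqrt n$.
This suggests the error $h^2/\sqrt n=n^{-(2d-3)/2}$.

To prove the lower bound we must exclude a target with nearly the same staircase.
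We show that each logarithmic ratio of such a target is an integer combination of those of $\psi$.
For almost every $\psi$, the only targets of this form that satisfy (\ref{res}) are the powers of $\psi$.

\subsection{The Speed Available for All Numbers of Copies}

The restriction to even $n$ in Theorem~\ref{t-att} cannot be dropped when $d\ge3$.
An error $o(n^{-1/2})$ for all $n$ forces the rate $S_\psi/S_\phi$ to be an integer, and at an integer rate the rank of $\psi$ limits the number of cumulants that can be matched.

\begin{Thm}\label{t-all}
Let $d\ge3$.
\begin{enumerate}
\item[(i)] Let $\psi$ be any state of Schmidt rank $d$ with $V_\psi>0$.
If $\delta_n(\psi,\phi)=o(n^{-(d-2)/2})$ as $n\to\infty$ through all integers, then $\psi$ is a power of $\phi$, and so both errors are zero for all $n$.
\item[(ii)] For almost every $\psi$ of Schmidt rank $d$, there is a state $\phi$ such that, through all integers,
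\begin{equation}
\delta_n(\psi,\phi)=\Theta\big(n^{-\frac{d-2}{2}}\big),\qquad
\epsilon_n(\psi,\phi)=n^{-\frac{d-2}{2}+o(1)}.
\end{equation}
\end{enumerate}
\end{Thm}

The proof is in Appendix~\ref{a-all}.
For a typical state of two qutrits, the best nontrivial conversion-recovery error is thus of order $n^{-1/2}$ if every $n$ must be served, and $n^{-3/2+o(1)}$ if copies may be supplied in pairs.
The best LU error is $n^{-1/2+o(1)}$ in both cases.

\section{Initial States That Escape the Speed Limit}\label{s-alg}

\subsection{Algebraic Schmidt Coefficients}

The null set in Theorem~\ref{t-low} is not an artifact of the proof.
It contains every state with $V_\psi>0$ whose squared Schmidt coefficients are rational.
Even for these states, a fixed incommensurate target never gives a superpolynomially small error.

\begin{Thm}\label{t-alg}
\begin{enumerate}
\item[(i)] Suppose that two unequal nonzero entries of $P_\psi$ have an algebraic ratio.
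For every $\alpha>0$ there are an integer $b$ and a state $\phi$, not commensurate with $\psi$, such that $\epsilon_n(\psi,\phi)=O(n^{-\alpha})$ along the multiples of $b$.
\item[(ii)] Let $\psi$ and $\phi$ have Schmidt ranks $d$ and $d'$, with $V_\psi>0$.
If they are not commensurate, then $\liminf n^{(dd'-2)/2}\,\delta_n(\psi,\phi)>0$.
\end{enumerate}
\end{Thm}

The proof is in Appendix~\ref{a-alg}.
The target in (i) has the same levels as $\psi^{\otimes b}$, and the algebraic relation is used to alter their multiplicities.

\subsection{An Example with a Two-Qubit Initial State}

Let $P_\psi=(2/3,1/3)$.
The entries $2^{6-i}/729$, $i=0,\dots,6$, occur in $P_\psi^6$ with multiplicities $(1,6,15,20,15,6,1)$.
Adding the coefficients of $x(1-2x)^3$ gives
\begin{equation}
(1,7,9,32,7,6,1),
\end{equation}
which defines a normalized state $\phi$ of Schmidt rank $63$.
The two states are not commensurate, since no positive power of $63$ is a power of $2$.
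Nevertheless, Appendix~\ref{a-alg} gives $\epsilon_{6m}(\psi,\phi)\to0$.
In contrast, Theorem~\ref{t-low} says that almost every two-qubit state is asymptotically LU convertible only to its own powers, even along a subsequence.

\section{Conclusion}\label{s-concl}

\subsection{Summary}

For almost every initial state of Schmidt rank $d$, we have found how far the convergence statements of Ref.~\cite{IKM} can be strengthened by a nontrivial choice of the target.
The optimal exponents are $(d-2)/2$ for LU conversion and $(2d-3)/2$ for LOCC conversion with recovery.
The gap between them is the largest that Theorem~\ref{t-comp} allows.
For $d\ge3$, it closes if the speed is required for every $n$.
Initial states with an algebraic ratio of unequal Schmidt coefficients admit no target-independent exponent along subsequences.

\subsection{Future Works}

We have not identified the exceptional set of Theorem~\ref{t-low}.
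For two-qubit states with $V_\psi>0$, one may ask whether it consists exactly of the states with algebraic coefficients.
We have also not resolved the factors $n^{o(1)}$.
The limit laws of Ref.~\cite{DF} suggest that they fluctuate with $n$.
Finally, we do not claim that the exponent in Theorem~\ref{t-alg}(ii) is optimal.

\appendix

\section{Reduction to Schmidt Coefficients}\label{a-red}

All distributions have finite support.
When two are compared, their entries are sorted decreasingly and padded with zeros.
We write $P=P_\psi$ and $Q=P_\phi$, and $P^n$ for the $n$-fold product.
The relation $p\prec q$ means $p_1+\dots+p_l\le q_1+\dots+q_l$ for all $l$. Put
\begin{equation}
B(p,q)^2:=\frac12\sum_j(\sqrt{p_j}-\sqrt{q_j})^2,\qquad
\Delta(p\to q):=\min_{p\prec q'}B(q',q),
\end{equation}
and $\Delta(p,q):=\max\{\Delta(p\to q),\Delta(q\to p)\}$.
Then $\Delta\le B$ and $2B^2\le\|p-q\|_1\le2\sqrt2\,B$.

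For pure states with squared Schmidt coefficients $p$ and $q$, the optimal LU error is $B(p,q)$ and the optimal LOCC error is $\Delta(p\to q)$ \cite{Nie,VJN}.
As in Appendix~B of Ref.~\cite{IKM}, replacing $C(\psi^{\otimes n})$ by $\phi^{\otimes m}$ as the input of $D$ changes the recovery error by at most the conversion error. Hence
\begin{equation}
\epsilon_n=\min_mB(P^n,Q^m),\qquad
\min_m\Delta(P^n,Q^m)\le\delta_n\le3\min_m\Delta(P^n,Q^m). \label{red}
\end{equation}

Let $X_p$ take the value $-\log p_j$ with probability $p_j$.
We denote its law, mean, variance and distribution function by $\mu_p$, $S(p)$, $V(p)$ and $H_p$.
Its characteristic function is $\chi_p(t)=\sum_jp_j^{1-it}$. We also use
\begin{equation}
N_p(x):=\#\{j:p_j\ge e^{-x}\},\qquad f_p(x):=e^{-x}N_p(x),\qquad G_p(x):=\sum_j(p_j-e^{-x})_+ .
\end{equation}
If $U$ is an independent exponential variable of mean one, then $f_p$ and $G_p$ are the density and the distribution function of $X_p+U$.

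\begin{Lem}\label{l-basic}
With $\|\cdot\|_1$ also denoting the total variation norm of a signed measure,
\begin{align}
|\chi_p(t)-\chi_q(t)|&\le3\sqrt{1+t^2}\,B(p,q),\label{chi}\\
\sup_x|G_p(x)-G_q(x)|&\le3\Delta(p,q),\label{kol}\\
2B(p,q)^2&\le\|\mu_p-\mu_q\|_1.\label{tv}
\end{align}
\end{Lem}

\begin{proof}
The map $u\mapsto u^{1-it}$ has Lipschitz constant $\sqrt{1+t^2}$, which gives (\ref{chi}).
This observation is Lemma~S2 of Ref.~\cite{APS}.
If $p\prec q'$, convexity of $u\mapsto(u-e^{-x})_+$ gives $G_p\le G_{q'}\le G_q+\|q'-q\|_1$.
Exchanging $p$ and $q$ yields (\ref{kol}).
Finally, computing the area between the two sorted graphs by horizontal slices gives $\|p-q\|_1=\int|f_p-f_q|\,dx$.
Convolution with the law of $U$ contracts total variation, so (\ref{tv}) follows.
\end{proof}

We fix an even smooth probability density $w$ supported in $[-1,1]$.
Its characteristic function $\hat w$ decays faster than any power.
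The letters $c$ and $K$ denote positive constants that may change from line to line.

\section{Proof of Theorem \ref{t-comp}}\label{a-comp}

\begin{Lem}\label{l-ent}
If $B(p,p')\le\Delta$, then $S(p)-S(p')\le2\sqrt{2V(p)}\,\Delta+2(S(p)+2)\Delta^2$.
\end{Lem}

\begin{proof}
Put $S=S(p)$ and $g(a)=-a^2\log a^2-(S-1)a^2$ on $[0,1]$.
Then $g'(a)=2a(-\log a^2-S)$, with $g'(0)=0$, and $g''\ge-2S-4$ on $(0,1]$. Thus
\[
g(a)-g(a')\le g'(a)(a-a')+(S+2)(a-a')^2 .
\]
Sum this with $a=\sqrt{p_j}$ and $a'=\sqrt{p'_j}$.
The claim follows from the Cauchy--Schwarz inequality and $\sum_jg'(\sqrt{p_j})^2=4V(p)$.
\end{proof}

We also need an inequality of Ho and Verd\'u \cite{HV}.
If $p\prec q'$, summation by parts gives $S(p)\ge-\sum_jq'_j\log p_j$, because $-\log p_j$ is nondecreasing.
Together with Jensen's inequality, this gives
\begin{equation}
S(p)-S(q')\ge\sum_jq'_j\log\frac{q'_j}{p_j}\ge-2\log\sum_j\sqrt{p_jq'_j}\ge2B(p,q')^2. \label{hv}
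\end{equation}

Let $p=P^n$ and $q=Q^m$, where $m$ minimizes $\Delta:=\Delta(p,q)$.
By (\ref{red}), $\Delta\le\delta_n$.
The theorem is trivial if $\Delta>n^{-1/2}$, so assume $\Delta\le n^{-1/2}\le1/2$.
Choose $q'\succ p$ and $p'\succ q$ with $B(q',q)\le\Delta$ and $B(p',p)\le\Delta$.
Since $S(q')\le S(p)$, Lemma~\ref{l-ent} gives
\[
mS_\phi\le nS_\psi+\sqrt{2mV_\phi}+\tfrac12mS_\phi+1,
\]
so $m\le Kn$.
Using (\ref{hv}), then $S(p')\le S(q)$, and then Lemma~\ref{l-ent}, we get
\[
2B(p,q')^2\le[S(p)-S(p')]+[S(q)-S(q')]\le K(\sqrt n\,\Delta+n\Delta^2)\le2K\sqrt n\,\Delta .
\]
Since $\epsilon_n\le B(p,q')+\Delta$, the theorem follows. \qed

\section{Derivation of the Speed Limit}\label{a-low}

\subsection{The Obstruction from Cumulants}

Let $V(P)>0$ and $\gamma:=S(P)/S(Q)$.
Let $k(P,Q)\in\{2,3,\dots,\infty\}$ be the order of vanishing of $\log\chi_P-\gamma\log\chi_Q$ at $t=0$.
Condition (\ref{res}) says that $k(P,Q)\ge3$.

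\begin{Lem}\label{l-cum}
Suppose that $V(P)>0$ and that $\Delta(P^n,Q^{m_n})\to0$ along an infinite set of $n$.
Then $k:=k(P,Q)\ge3$ and $m_n=\gamma n+o(\sqrt n)$.
Moreover, for all large $n$ in this set,
\begin{equation}
\Delta(P^n,Q^{m_n})\ge c\lambda_n,\qquad
\lambda_n:=\frac{|m_n-\gamma n|}{\sqrt n}+n^{-\frac{k-2}{2}},
\end{equation}
where the last term is zero if $k=\infty$.
\end{Lem}

\begin{proof}
Write $m=m_n$, and let
\[
Y=\frac{X_{P^n}+U-nS(P)}{\sqrt n},\qquad Y'=\frac{X_{Q^m}+U-nS(P)}{\sqrt n}.
\]
By the central limit theorem and (\ref{kol}), both converge in law to the centered normal law of variance $V(P)$.
In particular, $X_{Q^m}/n\to S(P)$ in probability.
Since $X_{Q^m}\le Km$, we have $m\to\infty$, and the law of large numbers gives $m/n\to\gamma$.
The central limit theorem for $X_{Q^m}$ then forces $\gamma V(Q)=V(P)$ and $m-\gamma n=o(\sqrt n)$.
Thus $k\ge3$ and $\lambda_n\to0$.

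Suppose that $\lambda_n>0$ and $\Delta(P^n,Q^m)/\lambda_n\to0$ along a subsequence.
Uniformly for $|u|\le1$,
\[
L_n(u):=n\log\chi_P\Big(\frac u{\sqrt n}\Big)-m\log\chi_Q\Big(\frac u{\sqrt n}\Big)
=c_ku^kn^{-\frac{k-2}2}+iuS(Q)\frac{\gamma n-m}{\sqrt n}+o(\lambda_n).
\]
Here $c_k$ is a nonzero complex number, and the first term is absent if $k=\infty$.
Along a further subsequence, $L_n/\lambda_n$ converges uniformly to a nonzero polynomial $\Pi$. Therefore
\[
\frac{\Ex e^{iuY}-\Ex e^{iuY'}}{\lambda_n}=\Ex e^{iuY}\,\frac{1-e^{-L_n(u)}}{\lambda_n}\longrightarrow e^{-V(P)u^2/2}\,\Pi(u).
\]
Choose a smooth function $\beta$, supported in $(-1,1)$, whose integral against this limit is nonzero.
For the Schwartz function $g(y)=\int\beta(u)e^{iuy}du$, we get $|\Ex g(Y)-\Ex g(Y')|\ge c\lambda_n$.
Integration by parts and (\ref{kol}) bound the left side by $3\|g'\|_1\Delta(P^n,Q^m)=o(\lambda_n)$, a contradiction.
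\end{proof}

\subsection{Diophantine Properties of Almost Every Spectrum}

For a positive probability vector $P=(p_1,\dots,p_d)$, put $\rho=d-1$ and $\omega_i=(2\pi)^{-1}\log(p_d/p_i)$.
We call $\omega=(\omega_1,\dots,\omega_\rho)$ the \emph{frequency vector} of $P$.
The map $P\mapsto\omega$ is a real analytic diffeomorphism from the open simplex onto $\real^\rho$.
We write $P_{[\omega]}$ for its inverse, in any dimension.
Let $|v|$ be the maximum norm of $v$, and let $\|v\|$ be the distance from $v$ to the integer lattice in that norm. We have
\begin{equation}
1-|\chi_P(t)|^2=2\sum_{i,j=1}^dp_ip_j\sin^2\big(\pi t(\omega_i-\omega_j)\big), \label{sin}
\end{equation}
and hence, since $\omega_d=0$,
\begin{equation}
c\|t\omega\|^2\le1-|\chi_P(t)|^2\le K\|t\omega\|^2. \label{bohr}
\end{equation}
We say that $P$ has \emph{resolution} $\theta>0$ if $1-|\chi_P(t)|^2\ge c|t|^{-1/\theta}$ for $|t|\ge1$.
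This is a weak Cram\'er condition in the sense of Ref.~\cite{AP}.
The next lemma is standard (see Ref.~\cite{BGW} for a sharper form of the filling-time estimate), and we include its proof.

\begin{Lem}\label{l-dio}
Let $\rho\ge2$. For almost every $\omega\in\real^\rho$, the following hold.
\begin{enumerate}
\item[(a)] For every $\eta>0$ and all sufficiently small $r>0$, each $v\in\real^\rho$ satisfies $\|t\omega-v\|\le r$ for some $|t|\le r^{-(\rho-1)-\eta}$.
\item[(b)] $P_{[\omega]}$ has resolution $\theta$ for every $0<\theta<(\rho-1)/2$.
\end{enumerate}
\end{Lem}

\begin{proof}
By the Borel--Cantelli lemma, almost every $\omega$ has the following property.
For all $\tau>\rho-1$ and $\lambda>1/(\rho-1)$, there is $c>0$ such that
\[
|a\cdot\omega|\ge c|a|^{-\tau}\quad(0\ne a\in\zah^\rho),\qquad
\|j\omega/\omega_1\|\ge c|j|^{-\lambda}\quad(0\ne j\in\zah).
\]

(a) Put $T=r^{-(\rho-1)-\eta}$, and choose $\tau>\rho-1$ and $\kappa>1$ with $\kappa\tau<\rho-1+\eta$.
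Let $\beta$ be the periodization of $\prod_ir^{-1}w(v_i/r)$.
Its Fourier coefficients satisfy $\beta_0=1$ and $|\beta_a|\le K_N(1+r|a|)^{-N}$ for every $N$. We have
\[
\int\beta(t\omega-v)\,w(t/T)\,\frac{dt}T=\sum_{a\in\zah^\rho}\beta_a\,e^{-2\pi ia\cdot v}\,\hat w(2\pi Ta\cdot\omega).
\]
The terms with $|a|>r^{-\kappa}$ sum to $o(1)$ by the decay of $\beta_a$.
For $0<|a|\le r^{-\kappa}$, the number $T|a\cdot\omega|$ exceeds a fixed positive power of $1/r$, so these terms sum to $o(1)$ by the decay of $\hat w$.
The integral is therefore positive for small $r$, uniformly in $v$.

(b) Let $|t|\ge1$ and let $j$ be an integer nearest to $t\omega_1$.
If $j=0$, then $\|t\omega\|\ge|\omega_1|>0$.
Otherwise, $\|j\omega/\omega_1\|\le(1+|\omega|/|\omega_1|)\|t\omega\|$ gives $\|t\omega\|\ge c|t|^{-\lambda}$.
Now use (\ref{bohr}) with $\lambda=1/(2\theta)$.
\end{proof}

\subsection{Proof of Theorem \ref{t-low}}

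For each integer matrix $A$ with $\rho$ columns and any finite number of rows, define the real analytic function
\begin{equation}
R_A(\omega):=S(P_{[\omega]})V(P_{[A\omega]})-V(P_{[\omega]})S(P_{[A\omega]}),\qquad\omega\in\real^\rho .
\end{equation}
We discard the zero sets of those $R_A$ that do not vanish identically.
These are countably many null sets.
We also discard the distributions with two equal entries and, when $d\ge3$, the exceptional set of Lemma~\ref{l-dio}.
Let $P=P_{[\omega]}$ be any remaining distribution, and let $\xi$ be the frequency vector of $Q$.

Assume that, along an infinite set of $n$, we have $\epsilon_n<n^{-(d-2)/2-\eta}$ in the case $d\ge3$, or $\epsilon_n\to0$ in the case $d=2$.
We show that $\phi$ is a power of $\psi$.
This proves the bounds on $\epsilon_n$, and Theorem~\ref{t-comp} then gives those on $\delta_n$, since $\eta$ is arbitrary.
Let $m=m_n$ attain $\epsilon_n$.
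By Lemma~\ref{l-cum}, condition (\ref{res}) holds and $m/n\to\gamma>0$.

\emph{Step 1: $\xi=A\omega$ for an integer matrix $A$.}
If $d=2$, take $t=1/\omega$, so that $|\chi_P(t)|=1$.
By (\ref{chi}), $|\chi_Q(t)|^m\to1$.
Thus $|\chi_Q(t)|=1$, and $\xi/\omega$ is an integer vector by (\ref{bohr}).

Let $d\ge3$, and put $r=n^{-1/2}$ and $T=r^{-(d-2)-\eta}$.
Since $T\epsilon_n\to0$, (\ref{chi}) shows that $\chi_P(t)^n-\chi_Q(t)^m\to0$ uniformly for $|t|\le2T$.
If such a $t$ satisfies $\|t\omega\|\le3r$, then (\ref{bohr}) gives $|\chi_P(t)|^{2n}\ge(1-9K/n)^n\ge c_1>0$.
Hence, for large $n$,
\[
c_1/2\le|\chi_Q(t)|^{2m}\le\exp(-cm\|t\xi\|^2).
\]
So there is a constant $M$, independent of $n$, such that
\begin{equation}
|t|\le2T,\quad\|t\omega\|\le3r\quad\Longrightarrow\quad\|t\xi\|\le Mr. \label{incl}
\end{equation}

Now fix $s\in\real$, and choose $v\in s\omega+\zah^\rho$ with $|v|=\|s\omega\|$.
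Let $n$ be so large that $|s|\le T$, and put $J=\lfloor|v|/r\rfloor+1$.
Set $t_0=0$ and $t_J=s$.
For $0<j<J$, Lemma~\ref{l-dio}(a) provides $|t_j|\le T$ with $\|t_j\omega-jv/J\|\le r$.
Each difference $t_j-t_{j-1}$ satisfies the hypotheses of (\ref{incl}).
Summing gives $\|s\xi\|\le JMr\le M(\|s\omega\|+r)$.
Letting $n\to\infty$, we obtain
\begin{equation}
\|s\xi\|\le M\|s\omega\|\qquad\text{for all }s\in\real.
\end{equation}
Thus $s\omega\mapsto s\xi$, taken modulo the integer lattices, is a well-defined Lipschitz homomorphism on a dense subgroup of $\real^\rho/\zah^\rho$.
It extends to a continuous homomorphism of tori, which is given by an integer matrix $A$.
Then $s(\xi-A\omega)$ is an integer vector for every real $s$, so $\xi=A\omega$.

\emph{Step 2: $Q$ is a power of $P$.}
Condition (\ref{res}) now reads $R_A(\omega)=0$.
By the choice of $\omega$, the function $R_A$ vanishes identically, and in particular on the ray $\{s\omega:s>0\}$.
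Put $Z_P(s)=\sum_ip_i^s$.
The distribution $P_{[s\omega]}$ has entries $p_i^s/Z_P(s)$.
Its entropy is
\[
S_P(s)=\log Z_P(s)-s(\log Z_P)'(s),
\]
and $V(P_{[s\omega]})=-sS_P'(s)$.
The same formulas with $Q$ in place of $P$ hold for $P_{[s\xi]}$.
Hence $R_A(s\omega)=0$ means $(S_Q/S_P)'=0$, so $S_Q(s)=bS_P(s)$ for a constant $b>0$.
The function $D=\log Z_Q-b\log Z_P$ satisfies $D=sD'$ and $D(1)=0$, so it is zero.
That is, $Z_Q=Z_P^b$.

Order the entries so that $p_1>p_2>\cdots$. As $s\to\infty$,
\[
Z_Q(s)-p_1^{bs}=(b+o(1))\,(p_1^{b-1}p_2)^s .
\]
The left side is a finite sum of real exponentials with integer coefficients, so its leading coefficient $b$ is an integer.
By the linear independence of exponentials, $Q=P^b$ up to the order of the entries. \qed

\section{Attainability of the Speed Limit}\label{a-att}

\subsection{A One-Shot LOCC Conversion}

Passing from an $\ell_1$ estimate to the Bures distance would lose a square root.
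The following weighted condition avoids this loss.
Put $\Omega(s):=\min\{s,1-s\}^{2/3}$ on $[0,1]$.
This function is concave, and $\int_0^1\Omega'^2\,ds=\frac83\,2^{-1/3}<3$.

\begin{Lem}\label{l-one}
Let $0<\eta\le1/2$.
If $G_p(x)-G_q(x)\le\eta\,\Omega(H_q(x))+\eta^2$ for all $x$, then $\Delta(p\to q)\le2\eta$.
\end{Lem}

\begin{proof}
Let $L_l=q_1+\dots+q_l$.
For $q_l>0$, put $x=-\log q_l$. Then $L_l=G_q(x)+lq_l$, so
\[
p_1+\dots+p_l\le G_p(x)+lq_l=L_l+G_p(x)-G_q(x).
\]
Since $G_p-G_q$ is continuous, the hypothesis also holds with $H_q(x-)$ in place of $H_q(x)$.
As $L_l$ lies between these two numbers and $\Omega$ is concave, we get
\[
p_1+\dots+p_l\le\Lambda(L_l),\qquad\Lambda(s):=\min\{1,\ s+\eta\Omega(s)+\eta^2\}.
\]
The function $\Lambda$ is concave and is maximal at $s=1$, so it is nondecreasing.
It is therefore the distribution function of a probability measure $\nu$ on $[0,1]$.
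The masses that $\nu$ gives to $[0,L_1],(L_1,L_2],\dots$ form a distribution $q'$ with $p\prec q'$.
Lebesgue measure gives these intervals the masses $q_l$.

Let $s_0$ be the first point with $\Lambda(s_0)=1$.
The measure $\nu$ has an atom $\eta^2$ at $0$, density $1+\eta\Omega'$ on $(0,s_0)$, and no other mass.
With $v=1-s_0$, Young's inequality gives $v\le\eta v^{2/3}+\eta^2\le\frac13\eta^3+\frac23v+\eta^2$, so $v\le4\eta^2$.
Neither coarse graining nor sorting increases the Hellinger distance. Hence
\[
2B(q',q)^2\le\eta^2+\int_0^{s_0}\big(\sqrt{1+\eta\Omega'}-1\big)^2ds+v\le\eta^2+3\eta^2+4\eta^2 .\qedhere
\]
\end{proof}

\subsection{Upper Bounds under Moment Matching}

\begin{Prop}\label{p-up}
Let $k\ge3$ be an integer.
Suppose that $V(P)>0$ and $\Ex X_P^j=\Ex X_Q^j$ for $1\le j<k$.
\begin{enumerate}
\item[(i)] $\Delta(P^n,Q^n)=O(n^{-1/2})$.
\item[(ii)] If $P$ and $Q$ have resolution $\theta$, then for every $0<a<\theta$,
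\begin{equation}
B(P^n,Q^n)=O\big(n^{-a}+n^{-\frac{k-2}2}\big),\qquad
\Delta(P^n,Q^n)=O\big(n^{-\frac12-2a}+n^{-\frac{k-2}2}\big).
\end{equation}
\end{enumerate}
\end{Prop}

\begin{proof}
Put $p=P^n$, $q=Q^n$, $S=S(P)$, $\sigma=\sqrt{nV(P)}$ and $y=y(x)=(x-nS)/\sigma$.
Let $\Phi$ be the standard normal distribution function.
Let $W$ be an independent variable with density $w$.
For $j=1,2,3$, let $I_j=\{x:|y|\le jA\sqrt{\log n}\}$.
By Hoeffding's inequality, we can fix the constant $A$ with the following property.
For large $n$ and all $0\le h\le1$, each of $X_p$ and $X_p+U+hW$ lies outside $I_1$ with probability at most $n^{-k}$, and likewise for $q$.
Every estimate below for $p$ also holds for $q$.

\emph{Step 1: a criterion, and the proof of (i).}
Cram\'er's theorem for sums of bounded i.i.d.\ variables \cite[Ch.~VIII]{Pet} states that, for $|y|=o(\sqrt n)$, the ratio of either tail to the corresponding normal tail is $\exp[O((1+|y|)^3/\sqrt n)]$.
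Thus, on $I_2$,
\begin{equation}
|H_p(x)-\Phi(y)|\le Kn^{-1/2}(1+|y|)^3\,\Phi(-|y|). \label{cram}
\end{equation}
In particular, for every fixed $J$ and large $n$, we have on $I_2$
\[
(1+|y|)^J\Phi'(y)\le K\Phi(-|y|)^{2/3}\le K'\,\Omega(H_p(x)).
\]
Outside $I_1$, $|G_p-G_q|\le n^{-k}$.
Applying Lemma~\ref{l-one} in both directions gives the following criterion.
If $\eta_n\to0$, $\eta_n\ge n^{-k/2}$, and
\begin{equation}
|G_p(x)-G_q(x)|\le K\eta_n(1+|y|)^J\Phi'(y)+n^{-k}\quad\text{on }I_1, \label{crit}
\end{equation}
then $\Delta(p,q)=O(\eta_n)$.

We have $G_p(x)-G_q(x)=\Ex[(H_p-H_q)(x-U)]$.
The event $U>k\log n$ has probability $n^{-k}$.
Outside this event, replacing $x\in I_1$ by $x-U\in I_2$ changes $(1+|y|)^3\Phi'(y)$ by a factor $1+o(1)$.
So (\ref{cram}) gives (\ref{crit}) with $\eta_n=n^{-1/2}$, which proves (i).

\emph{Step 2: expansion of the smoothed densities.}
Put $h=n^{-a}$.
Let $f_p^*$ and $G_p^*$ be the density and the distribution function of $X_p+U+hW$.
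The characteristic function of $y(X_p+U+hW)$ at $u=\sigma t$ is
\begin{equation}
e^{-itnS}\chi_P(t)^n\,\frac{\hat w(ht)}{1-it}. \label{cf}
\end{equation}
Fix $a<a'<\theta$ and a small $t_0>0$, and consider three ranges.
\begin{itemize}
\item For $|t|\le t_0$, we have $|\chi_P(t)|^n\le e^{-u^2/4}$.
\item For $t_0\le|t|\le n^{a'}$, the resolution gives $|\chi_P(t)|^n\le\exp(-cn^{1-a'/\theta})$.
This includes $t_0\le|t|\le1$, since $|\chi_P(t)|=1$ would imply the same equality at all integer multiples of $t$.
\item For $|t|\ge n^{a'}$, we have $|\hat w(ht)|\le K_N|ht|^{-N}$ for every $N$.
\end{itemize}
Hence the integral of $1+|u|$ times the modulus of (\ref{cf}) over $|u|>\log n$ is smaller than any power of $1/n$.

For $|u|\le\log n$, expand (\ref{cf}) in powers of $n^{-1/2}$, treating $h$ as a bounded parameter and using
\[
\log\big(e^{-itnS}\chi_P(t)^n\big)=-\frac{u^2}2+\sum_{j\ge1}n^{-j/2}\frac{\kappa_{j+2}\,(iu)^{j+2}}{(j+2)!\,V(P)^{(j+2)/2}},
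\]
where $\kappa_j$ are the cumulants of $X_P$.
The remainder after order $L$ is $O(n^{-(L+1)/2})$ times a power of $\log n$.
Fourier inversion gives, for each fixed $L$ and uniformly in $y$,
\[
\sigma f_p^*(x)=\Phi'(y)\Big[1+\sum_{j=1}^Ln^{-j/2}\Pi_j(y)\Big]+O(n^{-L/2}).
\]
The same expansion holds after one differentiation in $y$.
Here $\Pi_j$ is a polynomial of degree at most $3j$ with bounded coefficients, determined by $h$, $w$ and $\kappa_2,\dots,\kappa_{j+2}$.
It is therefore the same for $P$ and $Q$ when $j\le k-3$.

On $I_3$ we have $\Phi'(y)\ge cn^{-9A^2/2}$.
Take $L\ge9A^2+k$ and $J=3L$. Then, uniformly on $I_3$,
\begin{equation}
f_p^*(x)=(1+o(1))\frac{\Phi'(y)}\sigma,\qquad
(\log f_p^*)'(x)=o(1),\qquad
\frac{f_q^*(x)}{f_p^*(x)}=1+O\big(n^{-\frac{k-2}2}(1+|y|)^J\big). \label{smooth}
\end{equation}

\emph{Step 3: removal of the smoothing.}
We have $f_p^*(x)=\Ex f_p(x-hW)$, and $e^xf_p(x)=N_p(x)$ is nondecreasing. Hence
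\[
e^{-2h}f_p^*(x-h)\le f_p(x)\le e^{2h}f_p^*(x+h).
\]
With (\ref{smooth}), this gives
\begin{equation}
f_p(x)=f_p^*(x)(1+O(h))\quad\text{on }I_2. \label{desm}
\end{equation}
Since $\Ex W=0$, it follows that, on $I_1$,
\begin{equation}
G_p^*(x)-G_p(x)=\Ex\int_x^{x-hW}f_p(x')\,dx'=O\big(h^2f_p^*(x)\big)=O\big(n^{-1/2}h^2\Phi'(y)\big). \label{second}
\end{equation}

\emph{Step 4: the LOCC error.}
At the endpoints of $I_1$ we have $|G_p^*-G_q^*|\le n^{-k}$.
Integrating $f_p^*-f_q^*$ from the nearer endpoint and using (\ref{smooth}), we get on $I_1$
\[
|G_p^*(x)-G_q^*(x)|\le Kn^{-\frac{k-2}2}(1+|y|)^J\Phi'(y)+n^{-k}.
\]
Together with (\ref{second}), this is (\ref{crit}) with $\eta_n=n^{-1/2}h^2+n^{-(k-2)/2}$.

\emph{Step 5: the LU error.}
Put $\zeta=h+n^{-(k-2)/2}$.
By (\ref{smooth}) and (\ref{desm}), both $\log N_p(x)$ and $\log N_q(x)$ equal
\[
x+\log f_p^*(x)+O\big(\zeta(1+|y|)^J\big)
\]
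on $I_2$, and $x+\log f_p^*(x)$ has derivative at least $1/2$ there.
Let $j$ be an index with $x_j:=-\log p_j\in I_1$.
Put $s_j=K\zeta(1+|y(x_j)|)^J$ with $K$ large; this is $o(1)$ uniformly in $j$. Then
\[
N_q(x_j+s_j)\ge N_p(x_j)\ge j,\qquad N_q(x_j-2s_j)\le N_p(x_j-s_j)<j .
\]
Thus $|\log(q_j/p_j)|\le2s_j$.
These indices contribute at most $K\zeta^2\,\Ex(1+|y(X_p)|)^{2J}=O(\zeta^2)$ to $\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$.
By symmetry, the same bound holds for the indices with $-\log q_j\in I_1$.
The remaining indices contribute at most the sum of their $p_j+q_j$, which is at most $2n^{-k}$.
Hence $B(p,q)=O(\zeta)$.
\end{proof}

\subsection{Construction of the Target}

\begin{Lem}\label{l-con}
Let $R$ be a distribution whose positive entries take at least $k$ distinct values, and let $\theta>0$.
There is a distribution $Q$ of resolution $\theta$, with more positive entries than $R$, such that $\Ex X_Q^j=\Ex X_R^j$ for $1\le j<k$.
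\end{Lem}

\begin{proof}
By Lemma~\ref{l-dio}(b), some distribution $Q_0$ has resolution $\theta$.
Append the entries of $\zeta Q_0$ to $R$.
This changes each of the sums $\sum_ir_i(\log r_i)^j$, $0\le j<k$, by an amount that tends to zero with $\zeta$.
Choose $k$ entries $r_1,\dots,r_k$ of $R$ with distinct positive values.
The Jacobian of the $k$ sums with respect to these entries is
\[
\big((\log r_i)^j+j(\log r_i)^{j-1}\big)_{j,i}.
\]
Triangular row operations turn it into a Vandermonde matrix, so it is invertible.
For small $\zeta>0$, the inverse function theorem lets us restore all $k$ sums by a small change of these entries.
The result $Q$ is normalized, by the case $j=0$.
All terms in (\ref{sin}) are nonnegative, so $1-|\chi_Q|^2\ge\zeta^2(1-|\chi_{Q_0}|^2)$, and $Q$ has resolution $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-att}]
Let $P$ avoid the null set in the proof of Theorem~\ref{t-low}.
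The distribution $R=P^2$ contains the $2d-1$ distinct values
\[
p_1p_1>p_1p_2>\dots>p_1p_d>p_2p_d>\dots>p_dp_d .
\]
Apply Lemma~\ref{l-con} with $k=2d-1$ and $\theta=d$, and let $P_\phi=Q$.
Since $S(Q)=2S(P)$ and $Q$ has more than $d^2$ positive entries, $\phi$ is not a power of $\psi$.
Theorem~\ref{t-low} thus gives the lower bounds.

For the upper bounds, apply Proposition~\ref{p-up} to $n/2$ copies of $R$ and $Q$, and use (\ref{red}).
If $d=2$, part (i) and $\epsilon_n\le1$ suffice.
If $d\ge3$, then $|\chi_R|\le|\chi_P|$ and Lemma~\ref{l-dio}(b) show that part (ii) applies with every $0<a<(d-2)/2$.
Since $(k-2)/2=(2d-3)/2$, letting $a$ approach $(d-2)/2$ gives both exponents.
\end{proof}

\section{Proof of Theorem \ref{t-all}}\label{a-all}

The next lemma combines the classical sign-change argument for moments \cite{KS} with the integrality of multiplicities.

\begin{Lem}\label{l-sign}
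Let $P$ have $d$ positive entries, and let $R$ be any distribution.
If $\Ex X_P^j=\Ex X_R^j$ for $1\le j\le d$, then $P=R$.
\end{Lem}

\begin{proof}
The moments of $X_P+U$ and $X_R+U$ agree up to order $d$.
So $D=N_P-N_R$ satisfies $\int D(x)\Pi(x)e^{-x}dx=0$ for every polynomial $\Pi$ of degree at most $d$.
The step function $D$ is integer valued and vanishes for $x<0$, and its upward jumps total at most $d$.
A passage from a negative to a positive value uses at least two units of this total.

Suppose that $D$ had alternating signs at $d+2$ points.
Its upward jumps would total at least $1+2\lfloor(d+1)/2\rfloor$ if the first sign is positive, and at least $2\lceil(d+1)/2\rceil$ otherwise.
Both numbers exceed $d$.
Hence $D$ changes sign at most $d$ times, and some nonzero $\Pi$ of degree at most $d$ satisfies $D\Pi\ge0$.
The vanishing of the integral forces $D=0$.
\end{proof}

(i) Let $m_n$ minimize $\Delta(P^n,Q^m)$.
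By (\ref{red}) and Lemma~\ref{l-cum}, $\lambda_n=o(n^{-(d-2)/2})$.
Thus $k(P,Q)>d$ and, since $d\ge3$, $m_n-\gamma n\to0$.
It follows that $\gamma=\lim(m_{n+1}-m_n)$ is a positive integer.
The inequality $k(P,Q)>d$ now says that $X_P$ and $X_{Q^\gamma}$ have the same first $d$ cumulants.
Lemma~\ref{l-sign} gives $P=Q^\gamma$.

(ii) Let $P$ have distinct entries and satisfy Lemma~\ref{l-dio}(b).
Apply Lemma~\ref{l-con} with $R=P$, $k=d$ and $\theta=d$.
Proposition~\ref{p-up}(ii), with $a$ close to $(d-2)/2$, gives $\delta_n=O(n^{-(d-2)/2})$ and $\epsilon_n\le n^{-(d-2)/2+o(1)}$.
Here $\gamma=1$ and $Q\ne P$, so Lemma~\ref{l-sign} gives $k(P,Q)\le d$.
Lemma~\ref{l-cum} then yields $\epsilon_n\ge\delta_n\ge cn^{-(d-2)/2}$ for large $n$. \qed

\section{Proof of Theorem \ref{t-alg}}\label{a-alg}

\subsection{Achievability}

Let $u$ and $uz$ be entries of $P$, where $0<z<1$ is a root of a nonzero polynomial $\Pi\in\zah[x]$.
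Fix an integer $l\ge3$, and write $\Pi(x)^l=\sum_{i=0}^Dc_ix^i$.
Choose an integer $b$ larger than $D+1$ and than every $|c_i|$.
For $0\le i\le D$, the value $v_i=u^bz^{i+1}$ occurs in $P^b$ at least $\binom b{i+1}\ge b$ times.
Define $Q$ by adding $c_i$ to the multiplicity of $v_i$.
The total mass changes by $v_0\Pi(z)^l=0$, and all multiplicities remain positive.
The size of $b$ is used only for this positivity, so the argument also covers the example in Sec.~\ref{s-alg}.

Let $\mu=\mu_{P^b}$ and $\nu=\mu_Q$.
Let $[x]$ denote the unit mass at $x$, and put $h=-\log z$, $x_0=-\log v_0$ and $\nabla=[0]-[h]$.
Products of measures below are convolutions.
Since $(1-x)^l$ divides $\Pi(zx)^l$,
\begin{equation}
\nu-\mu=v_0\sum_ic_iz^i\,[x_0+ih]=\tau\,\nabla^l \label{fact}
\end{equation}
for a finitely supported signed measure $\tau$.

Both $\mu$ and $\nu$ have atoms at $x_0$ and $x_0+h$.
Each is therefore a mixture containing $\frac12([x_0]+[x_0+h])$ with some weight $\beta>0$.
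Among $j$ factors, let $N$ be the binomially distributed number that use this component.
By unimodality of the binomial coefficients,
\[
\|\nabla\mu^j\|_1\le\Ex\Big[2^{1-N}\binom N{\lfloor N/2\rfloor}\Big]\le\Ex\frac2{\sqrt{N+1}}\le\frac2{\sqrt{\beta(j+1)}} .
\]
Splitting the factors into $l$ groups gives $\|\nabla^l\mu^j\|_1=O(j^{-l/2})$, and the same holds for $\nu$.
Now use Lindeberg's telescoping sum,
\[
\nu^m-\mu^m=\tau\sum_{j=0}^{m-1}\nabla^l\,\nu^j\mu^{m-1-j}.
\]
In each term, one exponent is at least $(m-1)/2$.
Hence $\|\nu^m-\mu^m\|_1=O(m^{1-l/2})$, and (\ref{tv}) gives $\epsilon_{bm}=O(m^{-(l-2)/4})$.
It suffices to take $l\ge4\alpha+2$.

By (\ref{fact}), $\mu$ and $\nu$ have the same mean, so $S(Q)=bS(P)$.
If $P^i=Q^j$, comparing entropies gives $i=bj$.
Then $\chi_{P^b}^j=\chi_Q^j$, so $\chi_{P^b}=\chi_Q$ near zero and, by analyticity, everywhere.
This contradicts $\nu\ne\mu$, so the states are not commensurate.

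\subsection{Impossibility}

Suppose that $\delta_n=o(n^{-(dd'-2)/2})$ along a subsequence.
By (\ref{red}) and Lemma~\ref{l-cum}, $k(P,Q)>dd'$.
The function $\chi_P'\chi_Q-\gamma\chi_P\chi_Q'$ is a linear combination of at most $dd'$ exponentials, and it vanishes to order at least $dd'$ at zero.
By the Vandermonde determinant, it vanishes identically.
Thus $\chi_P'/\chi_P=\gamma\,\chi_Q'/\chi_Q$ as meromorphic functions.

The function $\chi_P$ is entire of exponential type, and it is not a single exponential because $V(P)>0$.
By Hadamard's factorization theorem, it has a complex zero.
Comparing residues there shows that $\gamma=j/i$ for positive integers $i$ and $j$.
Then $\chi_P^i=\chi_Q^j$, so $P^i=Q^j$ and the states are commensurate. \qed

\end{document}
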